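# A Hitting Criterion for Black-Box Discrete Integration by Constraints and Optimization

Claude

*Autonomous unpublished manuscript*

## 1. ABSTRACT

WISH and its data-aware variants estimate a sum of $2^n$ nonnegative weights from MAP queries under random parity constraints. We determine which constraints can play this role. We work in the worst case, with weights accessible only through an exact MAP oracle that also accepts evidence. For every family of constraints, the randomized query complexity of a factor-2 approximation lies between $\Omega(D^{1/2})$ and $\mathrm{poly}(n)D^2$. Here $D$ measures only how often a small random feasible region can be made to meet a large set. The upper bound comes from a data-aware algorithm that measures how easily each configuration it finds could have been found.

We apply the criterion to queries with at most $r\le n$ parity constraints of length at most $\ell$, without auxiliary variables. Up to polynomial factors, $2^{\Theta(n/\ell+(n-r)^2/n)}$ queries are necessary and sufficient. The construction also gives an isolation lemma for constraints of length $\ell$ whose exponent has the optimal order $n/\ell$.

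## 2. INTRODUCTION

The running time of WISH depends on how many MAP queries it makes and on how hard each one is. Han's draft "Data-aware Algorithm to Solve Discrete Integration by Parity Constraints and Optimization" (2019) addresses the first quantity: it adapts the queries to the tail distribution and compares their number with that of an optimal algorithm. Each query still contains up to $n$ parity constraints of length about $n/2$, and these can make an easy optimization problem hard.

Suppose that a solver handles only some family $\mathcal C$ of constraints, together with evidence. Can it still integrate, and with how many queries? Earlier work gives sufficient conditions, mostly bounds on the variance of the number of configurations that survive the constraints. We give a condition that is both necessary and sufficient.

Take a random region from $\mathcal C$ that contains each point with probability at most $2^{-m}$. The *hitting number* $D(\mathcal C)$ is the least $D$ such that, for every $m$, some such region meets each set of $2^m$ points with probability at least $1/D$. Let $Q(\mathcal C)$ be the worst-case number of queries made by the best randomized, adaptive, factor-2 algorithm for black-box weights. Theorems 2 and 3 show that

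$$\frac{D(\mathcal C)^{1/2}}{120}\;\le\;Q(\mathcal C)\;\le\;\tilde O(n^3)\,D(\mathcal C)^2. \tag{2.1}$$

Hitting is a weak property. A typical configuration may almost always share its region with a huge crowd of others. Our algorithm therefore tests each configuration it finds against fresh regions through that configuration, and weights it by the outcome.

This freedom gives better bounds for short constraints. Let $\mathcal P(\ell,r)$ allow evidence and at most $r$ parity constraints, each on at most $\ell$ of the original variables. Theorem 4 shows that, up to factors polynomial in $n$,

$$Q(\mathcal P(\ell,r))=2^{\Theta\left(n/\ell\,+\,(n-r)^2/n\right)}. \tag{2.2}$$

So polynomially many queries suffice exactly when $\ell=\Omega(n/\log n)$ and $r=n-O(\sqrt{n\log n})$. The exponent $n/\ell$ remains optimal if any number of arbitrary clauses of width $\ell$ is allowed. The best earlier exponent we know for length $\ell$ is $O((n/\ell)\log^2\ell)$, both for counting and for isolating a solution. Theorems 4 and 5 remove the logarithmic factors from both.

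The usual estimator cannot do this. For $\ell\le n/32$, averaging rescaled counts of survivors costs $2^{\Omega((n/\ell)\log\ell)}$ on some inputs, whatever the distribution of the short constraints (Theorem 6). At $\ell=n/\log n$ that cost is superpolynomial, while ours is polynomial.

We do not determine the constants in the exponent of (2.2), or the best powers of $D$ in (2.1).

## 3. PROBLEM DEFINITION AND ASSUMPTIONS

### 3.1 Problem Definition

Let $\Sigma=\{0,1\}^n$ with $n\ge2$, and let $w:\Sigma\to[0,\infty)$. The total weight and the tail distribution are

$$W=\sum_{x\in\Sigma}w(x),\qquad G(u)=|\{x:w(x)\ge u\}|. \tag{3.3}$$

A $\kappa$-approximation is a number in $[W/\kappa,\kappa W]$. We write $\log$ for the logarithm to base 2. The notation $\tilde O$ hides factors polylogarithmic in $n/\varepsilon$, where $\varepsilon$ is the relative error.

### 3.2 Assumption

A *constraint family* $\mathcal C$ is a collection of subsets of $\Sigma$, called *cells*. It contains $\Sigma$ and is closed under adding evidence, that is, under intersection with the sets $\{x:x_i=v\}$. In particular it contains the empty set and all singletons.

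**MAP_Oracle(C).** Given a cell $C$, the oracle returns the lexicographically first maximizer of $w$ on $C$ and its weight, or reports that $C$ is empty. This is the only access to $w$. Our algorithm uses only the returned weights.

Let $Q_\kappa(\mathcal C)$ be the least $q$ such that some randomized algorithm with at most $q$ queries returns a $\kappa$-approximation with probability at least $2/3$ for every $w$. Put $Q=Q_2$.

We study three families in detail. Each allows evidence freely.

- $\mathcal P(\ell,r)$: at most $r$ parity constraints, each on at most $\ell$ variables, where $1\le\ell\le n$ and $0\le r\le n$.
- $\mathcal K(\ell)$: any number of clauses of width at most $\ell$, where $1\le\ell\le n$.
- $\mathcal A(d,s)$: AND/OR circuits over literals, with depth at most $d+1$, at most $s$ gates and an AND at the output. For $d=1$ these are CNF formulas of size $s$.

These three families use no auxiliary variables. This restriction matters, because auxiliary variables let one cut a long parity constraint into pieces of length three.

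## 4. PRELIMINARIES

### 4.1 Definition 1.

For $m\in\{0,\dots,n\}$, an *$m$-design* is a random cell $C\in\mathcal C$ with $\Pr[x\in C]\le2^{-m}$ for every $x$. Put

$$\delta_m=\max_{m\text{-designs}}\ \min_{|T|=2^m}\Pr[C\cap T\ne\emptyset],\qquad D(\mathcal C)=\max_m\frac1{\delta_m}. \tag{4.4}$$

A uniformly random singleton shows that $D(\mathcal C)\le2^n$. If $\mathcal C$ contains all systems of parity constraints, pairwise independence and the second moment method give $D(\mathcal C)\le2$. The condition in (4.4) is one-sided, like the definition of a disperser.

### 4.2 Proposition 1.

Let $F_p$ be the random subcube in which each coordinate, independently, is free with probability $p$ and is otherwise fixed to a uniform bit. A set $C$ is *$\gamma$-critical* if, for all $p$ and $t$, the restriction of its indicator to $F_p$ has decision-tree depth at least $t$ with probability at most $(p\gamma)^t$.

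We use the following known facts.

**(a)** For a random $X\in\Sigma$ and a uniform $k$-subset $I$ of $[n]$, the entropies satisfy $\mathbb E_IH(X_I)\ge(k/n)H(X)$ (Shearer's inequality).

**(b)** For a fixed $k$-subset $I$ and a uniform $j$-subset $I'$ of $[n]$, we have $\mathbb E\,2^{-|I\cap I'|}\le(1-\frac j{2n})^k$ (Hoeffding's comparison of sampling with and without replacement, JASA 1963).

**(c)** Every CNF of width $\ell$ is $O(\ell)$-critical (Håstad's switching lemma, STOC 1986).

**(d)** For fixed $d$, every AND/OR circuit of depth $d+1$ with at most $s$ gates, where $s\ge n$, is $O((\log s)^d)$-critical. See Rossman, "Criticality of Regular Formulas" (CCC 2019), and Harsha, Molli and Shankar, "Criticality of AC⁰-Formulae" (CCC 2023).

### 4.3 Counting by Hashing and Optimization

WISH is due to Ermon, Gomes, Sabharwal and Selman, "Taming the Curse of Dimensionality: Discrete Integration by Hashing and Optimization" (arXiv:1302.6677). It builds on Stockmeyer (STOC 1983) and on Valiant and Vazirani (TCS 1986). Adaptive query schedules appear in Han's draft and in Ding, Wang, Sabharwal and Xue, "Towards Efficient Discrete Integration via Adaptive Quantile Queries" (arXiv:1910.05811). For unrestricted constraints, Chakraborty, Chakraborty, Kumar and Meel (arXiv:2306.10281) prove a nearly logarithmic query lower bound for counting.

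Weaker substitutes for pairwise independence are studied in "Low-density Parity Constraints for Hashing-Based Discrete Integration" (Ermon et al., ICML 2014), "Closing the Gap Between Short and Long XORs for Model Counting" (Zhao et al., AAAI 2016) and "Sparse Hashing for Scalable Approximate Model Counting" (Meel and Akshay, arXiv:2004.14692). These conditions bound second moments. They allow short constraints when $m$ is large and call for longer ones when $m$ is small. Our lower bound for length $\ell$ arises at $m=\Theta(n/\ell)$, which is consistent with them.

The closest work keeps the length bounded at all scales. Calabro, Impagliazzo, Kabanets and Paturi, in "The Complexity of Unique k-SAT: An Isolation Lemma for k-CNFs" (JCSS 2008), isolate a solution with probability $2^{-O((n/\ell)\log^2\ell)}$. They also show that constraints chosen without looking at the instance cannot beat $2^{-\Omega(n/\ell)}$. Our lower bound on the hitting number is in the same spirit.

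Traxler (arXiv:1208.2561) and Dell and Lapinskas, in "Fine-Grained Reductions from Approximate Counting to Decision" (STOC 2018), use short constraints for counting. The latter obtain overhead $2^{O((n/\ell)\log^2\ell)}$. Vyas and Williams, in "On Super Strong ETH" (SAT 2019), give a cheaper reduction to unique satisfiability that depends on the instance. With evidence alone, the enumerate-or-sample method counts with $2^{n/2}\mathrm{poly}(n)$ queries; see Clinch, Gaspers, Mackenzie and Wang (arXiv:2607.06393).

We borrow two further ideas. Estimating an inverse probability by a waiting time comes from the coverage algorithm of Karp, Luby and Madras (J. Algorithms 1989). Sorting collisions by the blocks on which two strings agree comes from Slepian–Wolf coding.

### 4.4 Data-aware strategy

Fix $D$, and for each $m$ fix an $m$-design $C_m$ that meets every set of size $2^m$ with probability at least $1/D$. We may take $D=D(\mathcal C)$. The designs do not depend on $w$.

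Let $S\ne\emptyset$ be a set to be counted. At scale $m$ put $N=|C_m\cap S|$ and $\lambda=|S|2^{-m}$, so that $\mathbb EN\le\lambda$. The *visibility* of $x\in S$ is

$$c(x)=2^m\,\mathbb E\!\left[\frac{\mathbf 1[x\in C_m]}{N}\right]\in[0,1], \tag{4.5}$$

with the convention $0/0=0$. If we draw $C_m$ and then pick a uniform point of $C_m\cap S$, we obtain $x$ with probability $2^{-m}c(x)$. Our strategy is to give that point the weight $1/c(x)$. The next theorem shows that these weights are rarely large.

### 4.5 Theorem 1

*Fewer than $2^m$ points of $S$ have $c(x)<1/(\lambda D^2)$.*

**Proof.** Suppose that $T$ consists of $2^m$ such points. Let $Z$ be the indicator of $C_m\cap T\neq\emptyset$. Then

$$\mathbb E[Z/N]\le\mathbb E\big[|C_m\cap T|/N\big]=2^{-m}\sum_{x\in T}c(x)<\frac1{\lambda D^2}.$$

By Cauchy–Schwarz, $(\mathbb EZ)^2\le\mathbb E[Z/N]\,\mathbb EN<D^{-2}$. This contradicts the choice of $C_m$. ∎

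## 5. New Algorithm

We estimate $G(u)$ at a sequence of levels $u>0$. For $S=\{x:w(x)\ge u\}$, one MAP query decides whether a cell meets $S$. A depth-first search that adds evidence one coordinate at a time therefore lists $j$ points of $C\cap S$ with at most $2nj+1$ queries. If there are only $j'<j$ points, it lists them all and stops after at most $2nj'+1$ queries.

To measure visibility we need a coin that succeeds with probability $1/N$, even when $N$ is too large to find by listing. We draw a cutoff $J$ with $\Pr[J\ge j]=1/j$ and check whether $N\le J$. On average this lists only $O(n)$ points.

For $\varepsilon\in(0,1)$ put

$$\theta=\lceil3/\varepsilon\rceil+3,\qquad K=\lceil4\theta D^2\ln(4\theta)\rceil,\qquad M=160\,\theta K. \tag{5.6}$$

**Stopping Criterion.** Count works downward from $m=n$ until its estimate of $\lambda$ reaches $\theta$. It also stops, returning 0, once it has used $c_0n^2\theta^3D^2\log\theta$ queries. Here $c_0$ is a sufficiently large absolute constant.

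### 5.1 Pseudo Code

```
Test(x, m):
    with probability 1 − 2^m · Pr[x ∈ C_m], return failure
    draw C from the law of C_m conditioned on x ∈ C_m
    draw J ∈ {1, ..., 2^n} with Pr[J ≥ j] = 1/j
    list up to J + 1 points of C ∩ S
    return success if at most J were found, and failure otherwise

Draw(m):
    draw C from the law of C_m and list all of C ∩ S
    if the list is empty, return 0
    pick x uniformly from the list
    run Test(x, m) until it succeeds or has been run K times
    return the number of runs

Count(S, ε):
    list up to 2θ points of S
    if fewer than 2θ were found, return their number
    for m = n, n−1, ..., 0:
        Ybar = average of M independent calls to Draw(m)
        if Ybar ≥ θ, return 2^m · Ybar
    return 0
```

Algorithm 1: Estimating one point of the tail distribution.

For a general family we count only queries. For the parity designs constructed below, $\Pr[x\in C_m]=2^{-m}$ exactly, and conditioning on $x\in C_m$ just sets the right-hand sides to their values at $x$. Each cell is then drawn in time polynomial in $n$.

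## 6. Analysis

### 6.1 Lemma 1.

*Count makes $O(n^2\varepsilon^{-3}\log(2/\varepsilon)\,D^2)$ queries. With probability at least $9/10$ its output lies in $(1\pm\varepsilon)|S|$.*

**Proof.** The stopping criterion enforces the query bound. If $|S|<2\theta$ the output is exact, so assume $|S|\ge2\theta$.

Given a cell $C$ containing $x$, the cutoff check passes with probability $1/|C\cap S|$. Hence Test$(x,m)$ succeeds with probability $c(x)$. Let $Y$ be the output of Draw$(m)$. Given that $x$ was picked, $Y$ has mean $(1-(1-c(x))^K)/c(x)$. Since $x$ is picked with probability $2^{-m}c(x)$,

$$\mathbb EY=2^{-m}\sum_{x\in S}\Big(1-(1-c(x))^K\Big). \tag{6.7}$$

Call a scale *early* if $\lambda<4\theta$. At an early scale, Theorem 1 and the choice of $K$ give

$$\lambda\ \ge\ \mathbb EY\ \ge\ \lambda-1-\lambda e^{-K/(\lambda D^2)}\ \ge\ \lambda-2. \tag{6.8}$$

Also $0\le Y\le K$, so $\operatorname{Var}Y\le K\lambda$.

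Imagine that the draws at all early scales are carried out. The values of $\lambda$ at these scales sum to less than $8\theta$. By Chebyshev's inequality, except with probability $8\theta K/M=1/20$, each of their averages $\bar Y$ is within 1 of its mean. In that case $|\bar Y-\lambda|\le3$ at every early scale.

As $m$ decreases, $\lambda$ starts at a value at most 1 and doubles until it reaches $|S|$. So some scale has $2\theta\le\lambda<4\theta$, and there $\bar Y\ge2\theta-3\ge\theta$. The loop therefore stops at an early scale. At that scale $\lambda\ge\theta-3\ge3/\varepsilon$, and so $|\bar Y-\lambda|\le\varepsilon\lambda$.

It remains to check the budget. Since $\mathbb EJ\le n+1$, a test costs $O(n^2)$ queries in expectation. Whether a test is run depends only on earlier outcomes. Hence Draw costs

$$O(1+n\,\mathbb EN+n^2\,\mathbb EY)=O(1+n^2\lambda)$$

queries in expectation. The initial listing and all early scales together cost $O(Mn^2\theta)=O(n^2\theta^3D^2\log\theta)$ in expectation. For large $c_0$, Markov's inequality shows that the budget is exhausted with probability at most $1/20$. ∎

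### 6.2 Estimate the Total Weight

**Theorem 2.** *For every constraint family $\mathcal C$ and every $\varepsilon\in(0,1)$, there is an algorithm that makes $\tilde O(n^3\varepsilon^{-4})\,D(\mathcal C)^2$ queries and, for every $w$, returns a number in $(1\pm\varepsilon)W$ with probability at least $2/3$.*

**Proof.** One query gives $u_0=\max w$. If $u_0=0$, return 0. Otherwise put $\eta=\varepsilon/4$ and $u_j=u_0(1+\eta)^{-j}$ for $j\le L$, where $L$ is the first index with $u_L\le\eta2^{-n}u_0$. Thus $L=\tilde O(n/\varepsilon)$. Put $u_{L+1}=0$.

Round every weight down to the nearest $u_j$. The rounded total is

$$\widetilde W=\sum_{j=0}^L(u_j-u_{j+1})\,G(u_j). \tag{6.9}$$

A weight of at least $u_L$ loses at most an $\eta$ fraction. The other weights sum to at most $\eta u_0\le\eta W$. So $(1-2\eta)W\le\widetilde W\le W$.

Estimate each $G(u_j)$ by the median of $O(\log(L+2))$ runs of Count with error $\eta$. With probability at least $2/3$, all these estimates have relative error at most $\eta$. The coefficients in (6.9) are nonnegative, so substituting the estimates gives a number in $(1\pm\varepsilon)W$. ∎

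### 6.3 Regret Bound

We now compare this algorithm with the best algorithm that uses the same constraints.

**Theorem 3.** *For every constraint family and every $\kappa\ge1$,*

$$Q_\kappa(\mathcal C)\ge\frac{D(\mathcal C)^{1/2}}{60\,\kappa}. \tag{6.10}$$

*This holds already for weights in $\{0,1,2\}$.*

**Proof.** Choose $m$ with $\delta:=\delta_m=1/D(\mathcal C)$. Equation (4.4) defines $\delta$ by a finite linear program in the probabilities of the cells. By duality there are a random set $T$ of size $2^m$, numbers $y_x\ge0$ and a real number $z$ such that

$$z+2^{-m}\sum_xy_x=\delta,\qquad \Pr_T[C\cap T\ne\emptyset]\le z+\sum_{x\in C}y_x\quad\text{for all }C\in\mathcal C.$$

Taking $C=\emptyset$ shows that $z\ge0$. Put $\nu_x=y_x/\delta$ and $\nu(C)=\sum_{x\in C}\nu_x$. Then

$$\nu(\Sigma)\le2^m,\qquad \Pr_T[C\cap T\ne\emptyset]\le\delta\,(1+\nu(C))\quad\text{for all }C\in\mathcal C. \tag{6.11}$$

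*Two inputs.* We hide $T$ beneath a much smaller set of heavier points. Let $\Lambda=40\kappa^2$. Form $B$, independently of $T$, by including each $x$ independently with probability $\beta_x=\nu_x/(\Lambda+\nu_x)$. Define

$$w_0=2\cdot\mathbf 1_B,\qquad w_1=\max(w_0,\mathbf 1_T).$$

Their totals are $2|B|$ and at least $2^m$. Since $\mathbb E|B|\le2^m/\Lambda$, we have $2\kappa^2|B|<2^m$ except with probability $1/20$. When this inequality holds, no number is a $\kappa$-approximation of both totals.

Run a correct algorithm with $q\ge1$ queries on both inputs, using the same random bits. A cell that meets $B$ receives the same answer on both. So does a cell that misses both $B$ and $T$. Thus the runs can differ only if the run on $w_0$ queries a cell that misses $B$ and meets $T$.

*Cells that miss $B$ are small.* Reveal $B$ gradually during the run on $w_0$. To answer a query, scan its cell in lexicographic order, revealing any unknown memberships, and stop at the first member of $B$. At most $q$ members of $B$ are revealed in all.

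Let $V$ be the set of revealed non-members. Revealing $x$ increases $\nu(V)$ by $\nu_x(1-\beta_x)=\Lambda\beta_x$ in conditional expectation. It increases the number of revealed members by $\beta_x$ in conditional expectation. Hence $\mathbb E\,\nu(V)\le\Lambda q$, and $\nu(V)\le20\Lambda q$ except with probability $1/20$. Every queried cell that misses $B$ is contained in $V$.

*Conclusion.* The run on $w_0$ is independent of $T$. By (6.11), the probability that it queries a cell with $\nu(C)\le20\Lambda q$ that meets $T$ is at most

$$q\delta(1+20\Lambda q)\le801\kappa^2q^2\delta.$$

Both runs are correct with probability at least $1/3$. Therefore

$$\frac13\le\frac1{20}+\frac1{20}+801\kappa^2q^2\delta,$$

which implies (6.10). ∎

Theorems 2 and 3 prove (2.1). They also show that if any algorithm reaches factor $\kappa$ with $q$ queries from $\mathcal C$, then ours reaches relative error $\varepsilon$ with $\tilde O(n^3\varepsilon^{-4})(\kappa q)^4$ queries from $\mathcal C$.

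### 6.4 Short Parity Constraints

Let $3\le\ell\le n$. Split the coordinates into $b$ *blocks* of size at most $\lfloor\ell/3\rfloor$, where

$$b=\big\lceil n/\lfloor\ell/3\rfloor\big\rceil\le6n/\ell.$$

A point of a set of size $2^m$ carries $m$ bits of information, divided in some way among the blocks. If we knew the division, we could give each block the matching number of constraints. Guessing it costs about $b\log(m/b)$ bits, which can be of order $(n/\ell)\log\ell$.

We instead let each constraint touch three blocks. Blocks that are rich in information then absorb the rounding errors of a coarse guess, and $O(b)$ guessed bits suffice.

#### 6.4.1 Definition 2

Fix $m\in\{0,\dots,n\}$ and put $\sigma=\max(1,\lfloor m/(2b)\rfloor)$. A *layout* consists of

- block indices $a_1\le\dots\le a_b$ in $[b]$, and
- cut points $0=c_0\le c_1\le\dots\le c_b=m$, of which $c_1,\dots,c_{b-1}$ are multiples of $\sigma$.

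Put $a_0=1$. For $c_{t-1}<i\le c_t$, the *scope* of row $i$ is the set of blocks $\{a_{t-1},t,a_t\}$.

There are at most $4^b$ choices of indices. Since $m<4b\sigma$, there are at most $\binom{5b}b\le16^b$ choices of cut points. So there are at most $2^{6b}$ layouts.

The *layout design* picks a uniform layout. Then, independently for each row, it picks a uniform linear form over $\mathbb F_2$ in the coordinates of that row's scope, and a uniform right-hand side. The cell $C$ is the solution set of these $m$ constraints. Each constraint has length at most $\ell$, and $\Pr[x\in C]=2^{-m}$ for every $x$.

#### 6.4.2 Lemma 2.

*Let $g_1,\dots,g_b$ be nonnegative integers with sum $m$. There is a layout in which, for every $U\subseteq[b]$, at most $\sum_{j\in U}g_j$ rows have their scope contained in $U$.*

**Proof.** It suffices to label each row with a block in its scope so that label $j$ is used exactly $g_j$ times. A row whose scope lies in $U$ then has its label in $U$.

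If $m<2b$, then $\sigma=1$. Take any indices $a_t$, put $c_t=g_1+\dots+g_t$, and give the rows in $(c_{t-1},c_t]$ the label $t$.

If $m\ge2b$, then $\sum_j\lfloor g_j/\sigma\rfloor\ge m/\sigma-b\ge b$. So we can choose $a_1\le\dots\le a_b$ such that each $j$ occurs $e_j\le\lfloor g_j/\sigma\rfloor$ times. Write down the labels of rows $1,\dots,m$ as follows. For $t=1,\dots,b$ in turn, write $g_t-\sigma e_t$ copies of $t$, followed by a *reserve* of $\sigma$ copies of $a_t$. Label $j$ is used $g_j$ times in total.

Each reserve occupies $\sigma$ consecutive positions, so one of them is a multiple of $\sigma$. For $t<b$, let $c_t$ be that position in the $t$-th reserve. The labels in $(c_{t-1},c_t]$ are then among $a_{t-1}$, $t$ and $a_t$. ∎

#### 6.4.3 Lemma 3.

*For every $T\subseteq\Sigma$ with $1\le|T|\le2^m$, the layout design with $m$ rows satisfies*

$$\Pr\big[1\le|C\cap T|\le2^{2b+1}\big]\ \ge\ 2^{-8b-2}\,\frac{|T|}{2^m}. \tag{6.12}$$

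**Proof.** In this proof $x_j$ denotes the restriction of $x$ to block $j$, and $x_U$ its restriction to the blocks in $U$. Let $X$ be uniform on $T$. For $x\in T$ define

$$p_j(x)=\Pr[X_j=x_j\mid X_1=x_1,\dots,X_{j-1}=x_{j-1}],\qquad R_U(x)=\frac{\Pr[X_U=x_U]}{\prod_{j\in U}p_j(x)}.$$

The product of all the $p_j(x)$ is $1/|T|$. Hence

$$\mathbb E\,R_U(X)=\sum_v\Pr[X_U=v]\sum_{x\in T:\,x_U=v}\ \prod_{j\notin U}p_j(x)\ \le\ 1. \tag{6.13}$$

Indeed, each inner sum is at most 1. Its terms are probabilities of distinct outcomes of the process that goes through the blocks in order, copies $v$ on $U$, and draws every other block from its conditional law. The process halts if its prefix has no extension in $T$.

*A layout for each point.* Fix $x\in T$. The numbers $h_j=-\log p_j(x)$ are nonnegative and sum to $\log|T|$. Add $m-\log|T|$ to the first of them, round the partial sums down, and take successive differences. This gives nonnegative integers $g_j$ with sum $m$ such that

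$$\sum_{j\in U}g_j\le\sum_{j\in U}h_j+m-\log|T|+b\quad\text{for all }U. \tag{6.14}$$

Let $L(x)$ be a layout that Lemma 2 provides for these integers.

*Collisions.* Condition on the layout being $L(x)$ and on $x\in C$. The linear forms are still independent and uniform. Suppose that $y\in T$ agrees with $x$ on exactly the blocks in $U$. Each row whose scope is not contained in $U$ rejects $y$ with probability $1/2$, independently. By Lemma 2 and (6.14), $y$ survives with probability at most

$$2^{\sum_{j\in U}g_j-m}\le\frac{2^b}{|T|\prod_{j\in U}p_j(x)}.$$

There are at most $|T|\Pr[X_U=x_U]$ such points $y$. Summing over $U$ gives

$$\mathbb E\big[\,|C\cap T|\ \big|\ L(x),\ x\in C\,\big]\le2^b\sum_{U\subseteq[b]}R_U(x).$$

By (6.13), the right side averages to at most $2^{2b}$ over $x\in T$. Let $\pi(x)$ be the probability, under the same conditioning, that $|C\cap T|\le2^{2b+1}$. Markov's inequality gives $\sum_{x\in T}\pi(x)\ge|T|/2$.

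*Removing the conditioning.* Each layout has probability at least $2^{-6b}$. Therefore

$$\begin{aligned}\Pr\big[1\le|C\cap T|\le2^{2b+1}\big]&\ge2^{-2b-1}\sum_{x\in T}\Pr\big[x\in C,\ |C\cap T|\le2^{2b+1}\big]\\&\ge2^{-2b-1}\,2^{-6b}\,2^{-m}\sum_{x\in T}\pi(x).\end{aligned}$$

This proves (6.12). ∎

Different points of $T$ may need different layouts, and the design rarely picks the right one for a given point. The visibility weights correct for this.

### 6.5 Theorem 4

*For each family in the table, $\Omega(f)-O(1)\le\log D(\mathcal C)\le O(f+1)$. Consequently $Q(\mathcal C)=2^{\Theta(f)}$ up to factors polynomial in $n$.*

| Family | Exponent $f$ |
|---|---|
| $\mathcal P(\ell,r)$ | $n/\ell+(n-r)^2/n$ |
| $\mathcal K(\ell)$ | $n/\ell$ |
| $\mathcal A(d,s)$, with $d\ge1$ fixed and $s\ge n^2$ | $n/(\log s)^d$ |

*The constants are absolute, except that they depend on $d$ in the last row.*

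The proof is in the Appendix. By Theorem 3, a lower bound of the same form holds for approximation within a factor $2^{cf}$, for a small constant $c>0$.

### 6.6 Theorem 5

*For $1\le\ell\le n$ there is a distribution over systems of $O(n)$ parity constraints of length at most $\ell$, samplable in expected polynomial time, such that for every nonempty $T\subseteq\Sigma$ the solution set $C$ satisfies*

$$\Pr[\,|C\cap T|=1\,]\ge2^{-O(n/\ell)}/(n+1). \tag{6.15}$$

*Conversely, for every distribution over $\mathcal K(\ell)$ there is a nonempty $T$ for which this probability is at most $O(1)\cdot2^{-\Omega(n/\ell)}$.*

The second statement is the limit found by Calabro, Impagliazzo, Kabanets and Paturi. The first shows that the order of its exponent is attained. Both are proved in the Appendix.

### 6.7 Theorem 6

*Plain averaging* draws a fixed number of independent systems $Ax=z$. The matrix $A$ has an arbitrary distribution, with a possibly random number $m$ of rows, and $z$ is uniform. For each system the method lists its solutions in $S$. It returns the average of $2^m$ times their number. Its cost is the number of systems plus the number of listed points.

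*For $\ell\le n/32$ there is a set $S$ with the following property. If plain averaging with rows of length at most $\ell$ has probability at least $1/2$ of returning at least $|S|/2$ at cost at most $R$, then*

$$R\ge\tfrac1{12}\,(32\ell)^{0.18\lfloor n/(32\ell)\rfloor}. \tag{6.16}$$

The proof is in the Appendix.

## 7. Appendix: Proofs

### Theorem 4, upper bounds

Start with $\mathcal P(\ell,r)$. For $\ell\le2$ the bound $D\le2^n$ suffices, so let $\ell\ge3$. Put $\alpha=2^{-8b-2}$. For $m\le r$, Lemma 3 gives $\delta_m\ge\alpha$.

For $m>r$, put $k=m-r$. Fix a uniform $k$-set $I$ of coordinates to uniform values, and add an independent layout design with $r$ rows. The resulting cell contains each point with probability $2^{-m}$.

Let $|T|=2^m$, and let $T'$ be the part of $T$ consistent with the evidence. By Lemma 3, applied to a subset of $T'$ if necessary, the cell meets $T$ with probability at least $\alpha\,\mathbb E\min(1,|T'|/2^r)$.

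Let $X$ be uniform on $T$ and independent of $I$. Let $N'$ be the number of points of $T$ that agree with $X$ on $I$, and put $Z=\log N'-r$. Summing over the points of each class gives

$$\mathbb E\min(1,|T'|/2^r)=2^{m-k}\,\mathbb E\min(1/N',2^{-r})=\mathbb E\,2^{-\max(Z,0)}. \tag{7.17}$$

By Proposition 1(a), $\mathbb E\log N'=m-\mathbb E_IH(X_I)\le m-km/n$. Since $k+(n-m)=n-r$, it follows that

$$\mathbb EZ\le\frac{k(n-m)}n\le\frac{(n-r)^2}{4n}.$$

For each $I$ there are at most $2^k$ classes, so $\mathbb E\max(-Z,0)\le\mathbb E\,2^{-Z}\le2^{r+k-m}=1$. Thus $\mathbb E\max(Z,0)\le(n-r)^2/(4n)+1$. Applying Jensen's inequality to (7.17), we obtain

$$\log D(\mathcal P(\ell,r))\le\frac{48n}\ell+\frac{(n-r)^2}{4n}+3. \tag{7.18}$$

Enlarging a family cannot increase its hitting number. Since $\mathcal K(\ell)\supseteq\mathcal P(\ell,n)$, the second row follows.

For the third row put $k=\lfloor(\log s)/4\rfloor$. Compute a parity of $k^d$ variables by a tree of $k$-variable parities with $d$ levels. Write the levels alternately as CNFs and DNFs, starting with a CNF at the output, and merge adjacent layers of the same type. The result has depth $d+1$ and $O(k^d2^k)$ gates.

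A conjunction of $n$ such parities has $O(nk^d2^k)\le s$ gates once $n$ is large in terms of $d$, because $n\le\sqrt s$. Evidence only adds inputs to the output gate. Hence $\mathcal A(d,s)\supseteq\mathcal P(\min(n,k^d),n)$, and (7.18) applies. For the remaining bounded values of $n$, use $D\le2^n$.

### Theorem 4, lower bounds

Suppose that all cells are $\gamma$-critical, where $\gamma\ge1$. Put $p=1/(2\gamma)$, $m=\lfloor pn\rfloor$ and $t=\lfloor m/2\rfloor$. Let $C$ be an optimal $m$-design, independent of $F=F_p$. The dimension of $F$ is binomial, and is at least $\lfloor pn\rfloor$ with probability at least $1/2$. So $\Pr[C\cap F\ne\emptyset]\ge\delta_m/2$.

The restriction of $C$ to $F$ has depth at least $t$ with probability at most $2^{-t}$. If the depth is smaller and $C\cap F\ne\emptyset$, then $|C\cap F|/|F|\ge2^{-t}$. This ratio has mean at most $2^{-m}$. Therefore

$$\delta_m/2\le2^{-t}+2^{t-m}\le2^{1-t}, \tag{7.19}$$

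and $\log D\ge\Omega(n/\gamma)-O(1)$. By Proposition 1(c) and (d), this proves the second and third rows and the term $n/\ell$ in the first.

For the remaining term, put $k=\lfloor(n-r)/3\rfloor$ and $m=r+2k$. Let $C$ be any $m$-design in $\mathcal P(\ell,r)$. Let $T$ be an independent subcube obtained by fixing a uniform set of $n-m\ge k$ coordinates to uniform values.

A nonempty cell with evidence on fewer than $k$ coordinates has density at least $2^{-k-r}$. The mean density of $C$ is at most $2^{-m}$, so such a cell occurs with probability at most $2^{-k}$.

Every other nonempty cell fixes some $k$ coordinates. By Proposition 1(b), $T$ is consistent with them with probability at most $(1-\frac{n-m}{2n})^k\le e^{-k^2/(2n)}$. Hence

$$\delta_m\le2^{-k}+e^{-k^2/(2n)}\le2e^{-k^2/(2n)}. \tag{7.20}$$

So $\log D\ge\Omega((n-r)^2/n)-O(1)$. Averaging the two lower bounds proves the first row. The statements about $Q$ follow from (2.1). ∎

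### Theorem 5

For $\ell\le2$, fix all variables at random. This isolates a point with probability at least $2^{-n}$.

For $\ell\ge3$ we use two stages. First pick $m$ uniformly from $\{0,\dots,n\}$ and apply the layout design. Let $T_0$ be the surviving part of $T$. Lemma 3 with $m=\lceil\log|T|\rceil$ shows that $1\le|T_0|\le2^{2b+1}$ with probability at least $2^{-8b-3}/(n+1)$.

The second stage applies the Valiant–Vazirani argument block by block. Pick uniformly a vector $(k_1,\dots,k_b)$ of nonnegative integers with sum at most $5b$. There are at most $2^{6b}$ such vectors. Add $k_j$ uniform parity constraints on block $j$.

To analyze this stage, let $e_j$ be the number of values that points of $T_{j-1}$ take on block $j$. Let $T_j\subseteq T_{j-1}$ consist of the points that take one least frequent value $v_j$. Then $|T_j|\le|T_{j-1}|/e_j$ and $|T_b|=1$, so $\prod_je_j\le2^{2b+1}$. The vector $k_j=\lceil\log e_j\rceil+1$ therefore has sum at most $4b+1\le5b$.

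Given this vector, the constraints on block $j$ keep $v_j$ and reject the other $e_j-1$ values with probability at least $2^{-k_j}(1-e_j2^{-k_j})\ge2^{-k_j-1}$. With probability at least $2^{-6b}$ this happens on every block, and then only the point of $T_b$ survives. The overall probability of isolation is at least $2^{-20b-3}/(n+1)$.

For the converse, take $F=F_p$ and $m=\lfloor pn\rfloor$ as in the proof of (7.19), with $\gamma=O(\ell)$. Let $T$ be $F$ conditioned on having dimension at least $m$. If $|C\cap T|=1$, then the restriction of $C$ to $T$ has depth at least $m$. This has probability at most $2\cdot2^{-m}$, and so the same bound holds for some fixed $T$. ∎

### Theorem 6

Let $S$ be the set of strings of Hamming weight $t=\lfloor n/(32\ell)\rfloor$. Then $|S|\ge(n/t)^t\ge(32\ell)^t$.

Fix a matrix $A$ with $m$ rows. Call $z$ *low* if its Hamming weight is at most $m/4$. There are at most $2^{0.82m}$ low vectors. For uniform $x\in S$, each bit of $Ax$ equals 1 with probability at most $\ell t/n\le1/32$. By Markov's inequality, at most $|S|/8$ points of $S$ have an image that is not low.

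We may assume that at most $R$ systems are drawn. Call a system *exceptional* if $2^m>|S|$ and $z$ is low. The probability of drawing any exceptional system is at most $R|S|^{-0.18}$.

Modify the estimator by giving the value 0 to exceptional systems and to systems with more than $R$ solutions in $S$. Given $A$, the modified value of one system has mean at most

$$|S|/8+R|S|^{0.82}.$$

The first term covers the vectors $z$ that are not low. The second covers the low vectors when $2^m\le|S|$. By Markov's inequality, the modified average reaches $|S|/2$ with probability at most $1/4+2R|S|^{-0.18}$.

If the cost is at most $R$ and no system is exceptional, the two averages are equal. Hence $1/2\le1/4+3R|S|^{-0.18}$, which gives (6.16). ∎
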